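# Testing MCAR via covariances in growing dimension: A sharp threshold for the chi-square limit and a dimension-free test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aleksić (2025) tests whether data are missing completely at random by combining the covariances between partially observed variables and response indicators. He proves a chi-square limit for a fixed number $d$ of variables, and asks what happens when $d$ grows with the sample size $n$. We prove a finite-sample bound for the same statistic, using only fourth moments and allowing a singular limiting covariance matrix. For well-conditioned data and a broad class of dependent response indicators, it shows that the chi-square approximation holds whenever $d=o(\sqrt n)$. This range is sharp: for $d\asymp\sqrt n$ we find the limit law in a Gaussian model, and the type I error can be arbitrarily close to one. We then construct a test from the same covariances whose type I error approaches the nominal level at a rate that does not depend on $d$. With suitable weights, it is asymptotically equivalent to the original test in fixed dimension.

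## 1 Introduction

Many methods for incomplete data are justified only when the data are missing completely at random (MCAR), so this assumption should be checked before they are used. The check becomes harder as the number of variables grows, because few cases then share a missingness pattern. Covariances between the variables and the response indicators can be computed without grouping by patterns. However, $d$ variables produce up to $d(d-1)$ such covariances, and fixed-dimensional theory does not say how many can safely be combined.

### 1.1 Paper aim and structure

The main result of Aleksić (2025, Theorem 2) is a chi-square limit for a quadratic form in these covariances, with $d$ fixed. That paper leaves open the cases where $d$ grows more slowly than, as fast as, or faster than $n$. Our aim is to determine how far the chi-square limit extends, and to give a valid test beyond that point.

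Subsection 1.3 recalls the original test. Section 2 extends its limit theorem to $d=o(\sqrt n)$ and shows that this range cannot be enlarged. Section 3 presents a test for arbitrary $d$ and studies its power. Section 4 concludes, and Appendix A contains the proofs.

### 1.2 Tests of MCAR and high-dimensional limits

The classical test of Little (1988) compares means across missingness patterns, in fixed dimension. Berrett and Samworth (2023) described the detectable alternatives through compatibility of marginal distributions, and Bordino and Berrett (2025) developed tests based on compatibility of covariance matrices. Spohn et al. (2025) proposed a classification-based permutation test that can be used with many variables. The covariance approach began with Aleksić (2024), where only complete variables were paired with the indicators.

Recent work also studies inference when MCAR is assumed. Romero-Madroñal et al. (2026) treat Wald statistics built from available-case *U*-statistics in fixed dimension. Cuparić et al. (2026) and Yadav (2026) give high-dimensional tests of independence and of equal means, respectively. We know of no earlier result on the covariance-based MCAR test in growing dimension.

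Several ideas used below come from the complete-data literature. He et al. (2021) found dimension thresholds for chi-square approximations of likelihood ratio tests. Chen and Qin (2010) removed the diagonal terms from a squared norm, and Zhong and Chen (2011) used a kernel of order four built from differences. The weighted bootstrap for degenerate *U*-statistics goes back to Dehling and Mikosch (1994).

Our Gaussian approximation follows the replacement method of Rotar' (1979) and Mossel et al. (2010). Wang and Xu (2022) used such an argument for a high-dimensional randomization test, and Huang et al. (2023) obtained the dimension-free rate $n^{-1/14}$ for *U*-statistics of order two. These results do not account for inverting a covariance matrix estimated from the same incomplete sample, which is the main difficulty in Section 2.

### 1.3 Original test

Let $(Z_i,R_i)$, $1\le i\le n$, be independent copies of $(Z,R)$. The vector $Z$ has $d=p+q\ge2$ coordinates and covariance matrix $\Sigma=(\sigma_{ur})$. The indicator $R^{(u)}$ is 1 if $Z^{(u)}$ is observed, and 0 otherwise. The first $p$ variables are complete, and the last $q\ge1$ may be missing. MCAR means that $Z$ and $R$ are independent. Write
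$$\pi_{ur}=\mathbf E(R^{(u)}R^{(r)}),\qquad n_{ur}=\sum_iR_i^{(u)}R_i^{(r)},\qquad \pi_u=\pi_{uu},\qquad n_u=n_{uu}.$$

Consider the $q(d-1)$ pairs $(u,v)$ with $v>p$ and $u\ne v$. After centering by available-case means, the statistics of Aleksić (2025) simplify to
$$T^{(u,v)}=\frac1{n-1}\sum_i a_i^{(u,v)}Z_i^{(u)},\qquad a_i^{(u,v)}=R_i^{(u)}\Big(R_i^{(v)}-\frac{n_{uv}}{n_u}\Big),$$
with $0/0=0$. For a fixed MCAR law with finite fourth moments, he proved that $\sqrt n\,T\overset D\to\mathcal N(0,\Omega)$, where
$$\Omega_{(u,v),(r,s)}=\sigma_{ur}\,\mathbf E\Big[R^{(u)}R^{(r)}\Big(R^{(v)}-\frac{\pi_{uv}}{\pi_u}\Big)\Big(R^{(s)}-\frac{\pi_{rs}}{\pi_r}\Big)\Big].$$
When $\Omega$ is invertible and $\hat\Omega$ is consistent, it follows that $nT^T\hat\Omega^{-1}T\overset D\to\chi^2_{q(d-1)}$.

In growing dimension the estimator has to be specified, and we use the direct plug-in one. Let $\hat\sigma_{ur}$ be the unbiased sample covariance of the $n_{ur}$ cases in which both variables are observed, or zero if $n_{ur}<2$. Put $\hat\Sigma=(\hat\sigma_{ur})$ and
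$$\hat\Omega_{(u,v),(r,s)}=\frac{\hat\sigma_{ur}}n\sum_i a_i^{(u,v)}a_i^{(r,s)},\qquad A_n''=nT^T\hat\Omega^+T,\tag{1}$$
where $+$ denotes the Moore–Penrose inverse.

## 2 Original test in growing dimension

We say that a random vector $\xi$ has *kurtosis at most* $\kappa$, where $\kappa\ge3$, if
$$\mathbf E\langle x,\xi-\mathbf E\xi\rangle^4\le\kappa\,(\mathbf{Var}\langle x,\xi\rangle)^2<\infty\quad\text{for all }x.$$
Our only condition on the data is the following.

**(C1)** $Z$ has kurtosis at most $\kappa$, and the smallest eigenvalue of its correlation matrix is at least $1/\lambda$.

The largest eigenvalue of that matrix is denoted by $\Lambda$ and may grow with $d$. Unless stated otherwise, $C$ denotes constants depending only on $\kappa$ and $\lambda$. The Kolmogorov distance is denoted by $d_K$.

Let $V_u\subset\mathbb R^n$ be the span of the vectors $a^{(u,v)}$ with $u$ fixed, and let $P_u$ be the orthogonal projection onto $V_u$. The following quantities depend on the indicators alone:
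$$m=\sum_u\dim V_u,\qquad L_i=\sum_u(P_u)_{ii},\qquad \eta=\frac1m\sum_iL_i^2,\qquad N=\min_{u,r}n_{ur}.$$
Here $L_i$ is the leverage of case $i$. We have $\sum_iL_i=m\le d^2$, and hence $\eta\le\max_iL_i$.

Equip $\mathbb R^{n\times d}$ with the Frobenius inner product. Let $\mathcal V$ be the space of matrices whose $u$th column lies in $V_u$ for every $u$, and let $\mathcal P$ be the orthogonal projection onto it. For a positive definite $d\times d$ matrix $S$, let $H_S$ be the inverse of the map $M\mapsto\mathcal P(MS)$ on $\mathcal V$, extended by zero on $\mathcal V^\perp$. Let $\mathbf Z$ be the $n\times d$ data matrix. Note that $H_S\mathbf Z$ involves only observed entries.

**Lemma 1.** *If $\hat\Sigma$ is positive definite, then $A_n''=\langle\mathbf Z,H_S\mathbf Z\rangle$ with $S=(1-1/n)^2\hat\Sigma$. Moreover, for every positive definite $S$,*
$$H_SM=\big(\Pi_S(MS^{-1/2})\big)S^{-1/2},$$
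*where $\Pi_S$ is the orthogonal projection onto the $m$-dimensional space $\mathcal VS^{1/2}$.*

For Gaussian MCAR data, the known-covariance statistic $A_n^\circ=\langle\mathbf Z,H_\Sigma\mathbf Z\rangle$ therefore has exactly the $\chi_m^2$ law given the indicators. Its standard deviation is $\sqrt{2m}$, so the effect of estimating $\Sigma$ must be measured on that scale. The next lemma, proved in Subsection A.3, does this.

**Lemma 2.** *Assume MCAR and (C1). Suppose that $m\ge1$ and $\delta:=\eta+\Lambda d^2/N\le1$. Then, conditionally on the indicators,*
$$\mathbf P\big(|A_n''-A_n^\circ|>t\sqrt m\big)\le C\sqrt\delta/t,\qquad 0<t\le1.$$

This leads to our first main result, proved in Subsection A.4.

**Theorem 1.** *Assume MCAR and (C1). For all $n,p,q$, and conditionally on any values of the indicators with $m\ge1$ and $N\ge2$,*
$$d_K(A_n'',\chi_m^2)\le C\Big(\eta+\frac{\Lambda d^2}N\Big)^{1/14}.$$

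For an unconditional statement, let $\nu_u$ and $\Psi_u$ be the mean and covariance matrix of $R$ given $R^{(u)}=1$.

**(C2)** For all $u$ and $r$, $\pi_{ur}\ge1/\lambda$, and $(R-\nu_u)^T\Psi_u^+(R-\nu_u)\le\lambda d$ almost surely on $\{R^{(u)}=1\}$.

The second requirement holds if the nonzero eigenvalues of each $\Psi_u$ are at least $1/\lambda$. This covers independent indicators with probabilities bounded away from 0 and 1. It also holds if every possible pattern has probability at least $1/(\lambda d)$, because the quadratic form is at most $1/w$ at an atom of mass $w$.

**Corollary 1.** *Assume MCAR, (C1) and (C2). Then $m_0:=\operatorname{rank}\Omega=\sum_u\operatorname{rank}\Psi_u$, and if $m_0\ge1$,*
$$d_K(A_n'',\chi_{m_0}^2)\le C\,(\Lambda d^2/n)^{1/14}.$$
*In particular, let $\kappa,\lambda,\Lambda$ be bounded and $d=o(\sqrt n)$. Then $\mathbf P(m=m_0)\to1$, and the test with $\chi^2_m$ critical values has asymptotically exact level. If also $m_0\to\infty$, then $(A_n''-m_0)/\sqrt{2m_0}\overset D\to\mathcal N(0,1)$.*

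**Remark 1.** Every fixed law with finite fourth moments, invertible $\Sigma$ and positive $\pi_{ur}$ satisfies (C1) and (C2) for some constants. For these laws, Corollary 1 gives the original chi-square limit with a rate, and without requiring $\Omega$ to be invertible. This matters under monotone dropout. If all $q+1$ dropout patterns are possible, then $m_0=pq+q(q-1)/2$, so $\Omega$ is singular for every $q\ge2$.

The next theorem, proved in Subsection A.6, shows that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$.

**Theorem 2.** *Fix $\rho\in(0,1)$, let $p=q\ge3$, and let $(Z^{(j)},Z^{(q+j)})$, $1\le j\le q$, be independent standard bivariate normal pairs with correlation $\rho$. Generate $R$ independently of $Z$ as follows. With probability $1/2$, all incomplete variables are missing. Otherwise, choose uniformly among the $q+1$ patterns in which at most one incomplete variable is missing.*

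*Then (C1) and (C2) hold with constants depending only on $\rho$, we have $\Lambda<2$, and $\Omega$ is invertible. If $d^2/n\to\gamma\in(0,\infty)$, then*
$$\frac{A_n''-m_0}{\sqrt{2m_0}}\overset D\to\mathcal N(\beta,1),\qquad \beta=\frac\gamma8\Big(\frac1{(1-\rho^2)^2}-1\Big).$$
*Consequently, the type I error at nominal level $\alpha\in(0,1)$ tends to $\Phi(\Phi^{-1}(\alpha)+\beta)>\alpha$, where $\Phi$ is the standard normal distribution function.*

**Remark 2.** For any $\gamma>0$, this limit approaches one as $\rho\to1$. Since $A_n^\circ$ is exactly chi-square in this model, the failure comes entirely from the estimation of $\Sigma$ in (1).

## 3 Generalized test

The bias in Theorem 2 arises because each case enters the quadratic form several times. We now build a statistic in which every product involves distinct cases. Define
$$W_{ij}^{(u,v)}=R_i^{(u)}R_j^{(u)}\big(Z_i^{(u)}-Z_j^{(u)}\big)\big(R_i^{(v)}-R_j^{(v)}\big).$$
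These are observable, and $\sum_{i<j}W_{ij}^{(u,v)}=n_u(n-1)T^{(u,v)}$. The mean $\theta=\mathbf EW_{12}$ has coordinates $2\pi_u^2\,\mathbf{Cov}(Z^{(u)},R^{(v)}\mid R^{(u)}=1)$. Under MCAR, $\theta=0$, and $\psi_i=\mathbf E(W_{ij}\mid Z_i,R_i)$, $j\ne i$, is given by
$$\psi_i^{(u,v)}=\pi_u\big(Z_i^{(u)}-\mathbf EZ^{(u)}\big)R_i^{(u)}\big(R_i^{(v)}-\pi_{uv}/\pi_u\big).$$
Its covariance matrix $\Gamma$ has entries $\pi_u\pi_r\Omega_{(u,v),(r,s)}$.

Fix a positive semidefinite weight matrix $Q$. For $n\ge4$ and $i\ne j$, let $\hat h_{ij}$ be the average of $W_{ik}^TQW_{jl}$ over distinct $k,l\notin\{i,j\}$. With independent uniform random signs $\varepsilon_i$, put
$$U_n=\frac1{4n}\sum_{i\ne j}\hat h_{ij},\qquad U_n^*=\frac1n\sum_{i\ne j}\varepsilon_i\varepsilon_j\hat h_{ij},\qquad \hat p_n=\mathbf P(U_n^*\ge U_n\mid\text{data}).$$
The test rejects MCAR when $\hat p_n\le\alpha$.

Its accuracy is governed by one constant. Let $K\in[3,\infty]$ be the smallest number such that
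$$\mathbf E\langle x,W_{12}\rangle^4\le K(x^T\Gamma x)^2\quad\text{for all }x.\tag{2}$$
Under the assumptions of the original theorem, namely finite fourth moments and invertible $\Omega$, $K$ is finite. The following lemma gives bounds that do not involve the dimension.

**Lemma 3.** *Assume MCAR, (C1), and $\pi_u\ge1/\lambda$ for all $u$.*

*(a) If, for every $u$, the law of $R$ given $R^{(u)}=1$ has kurtosis at most $\kappa$, then $K\le C\Lambda^2$.*

*(b) If the indicators are independent and $\pi_v\le1-1/\lambda$ for $v>p$, then $K\le C$, whatever the value of $\Lambda$.*

Part (a) covers, for example, independent blocks of dependent indicators, when the possible patterns within each block have probabilities bounded away from zero. Part (b) allows strongly correlated data, including equicorrelated variables.

Let $\mathcal G_Q=\sum_l\mu_l(\zeta_l^2-1)$, where the $\mu_l$ are the eigenvalues of $Q\Gamma$ and the $\zeta_l$ are independent standard normal variables.

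**Theorem 3.** *Assume MCAR and $K<\infty$. There is an absolute constant $C$ such that, for all $n\ge4$, all $p$ and $q$, and every positive semidefinite $Q$ with $Q\Gamma\ne0$,*
$$d_K(U_n,\mathcal G_Q)\le C\Big(\frac{K^2}n\Big)^{1/14},\qquad \sup_{0<\alpha<1}\big|\mathbf P(\hat p_n\le\alpha)-\alpha\big|\le C\Big(\frac{K^2}n\Big)^{1/18}.$$

The proof is in Subsection A.8. Since the bounds are uniform in $Q$, the weights may be computed from held-out cases, and a poor estimate does not affect the validity of the test. The last result, proved in Subsection A.9, concerns power.

**Theorem 4.** *(a) Let $(Z,R)$ have any law with finite second moments. Put $s=\theta^TQ\theta$ and $\tau^2=\operatorname{tr}[(Q\,\mathbf{Cov}(W_{12}))^2]$. If $s>0$, then, for an absolute constant $C$,*
$$\mathbf P(\hat p_n>\alpha)\le\frac C\alpha\Big(\frac\tau{ns}+\frac1{n^2}\Big).$$

*(b) Fix an MCAR law with finite fourth moments and invertible $\Omega$. Let $Q$ be a positive semidefinite, consistent estimator of $\Gamma^{-1}$ computed from the first $o(n)$ cases, and apply the test to the remaining cases. Its $p$-value differs by $o_P(1)$ from that of the $A_n''$-based test on the whole sample, both under this law and under every contiguous sequence of alternatives.*

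**Remark 3.** Take $Q=I$, and suppose that $\mathbf{Cov}(W_{12})$ has bounded eigenvalues. By (a), the power tends to one whenever $n\,\theta^T\theta/\sqrt{qd}\to\infty$, which allows $d$ to be much larger than $n$. By (b), the test with estimated weights loses no asymptotic local power in the original setting.

## 4 Conclusion and outlook

For well-conditioned data, the chi-square calibration of $A_n''$ is valid when $d=o(\sqrt n)$ and can fail when $d\asymp\sqrt n$. The same covariances still give a valid test in every dimension, once repeated cases are removed from the quadratic form.

We do not claim that the exponents $1/14$ and $1/18$, or the dependence on $\Lambda$, are optimal. The threshold concerns the estimator in (1), and a likelihood-based estimator of $\Sigma$, as used in Little's test, may have a different one. A numerical comparison of the tests is also left for future work.

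## References

Aleksić, D. (2024). A novel test of missing completely at random: U-statistics-based approach. *Statistics*. arXiv:2310.19189.

Aleksić, D. G. (2025). Testing MCAR via covariances: Extending the U-statistic framework to partially observed variables. arXiv:2501.05596.

Berrett, T. B. and Samworth, R. J. (2023). Optimal nonparametric testing of missing completely at random and its connections to compatibility. *Ann. Statist.* 51.

Bordino, A. and Berrett, T. B. (2025). Tests of missing completely at random based on sample covariance matrices. *Ann. Statist.* 53.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

Cuparić, M., Milošević, B. and Radojević, J. (2026). Testing independence in the presence of missing data: high-dimensional case. arXiv:2604.22980.

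Dehling, H. and Mikosch, T. (1994). Random quadratic forms and the bootstrap for U-statistics. *J. Multivariate Anal.* 51.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

Little, R. J. A. (1988). A test of missing completely at random for multivariate data with missing values. *J. Amer. Statist. Assoc.* 83.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

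Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Romero-Madroñal, M., Jiménez-Gamero, M. D. and Milošević, B. (2026). Hypothesis testing for estimable parameters with missing data: available cases or complete cases? arXiv:2611.14660.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Spohn, M.-L., Näf, J., Michel, L. and Meinshausen, N. (2025). PKLM: A flexible MCAR test using classification. *Psychometrika*. arXiv:2109.10150.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109.

Yadav, S. K. (2026). Two-sample testing of high-dimensional means under sparse and unequal missing patterns. arXiv:2612.32504.

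Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. *J. Amer. Statist. Assoc.* 106.

## A Proofs

### A.1 Auxiliary results

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. Kurtosis at most $\kappa$ is preserved by linear maps and, since $\kappa\ge3$, by independent sums. For a centered vector it implies $\mathbf E|\xi|^4\le\kappa(\mathbf E|\xi|^2)^2$, by Minkowski's inequality.

We use four published facts.

**(F1)** Let $\mathcal G$ be a quadratic polynomial in Gaussian variables, with variance at least one. Then $\sup_x\mathbf P(|\mathcal G-x|\le t)\le C\sqrt t$ (Carbery and Wright, 2001). Combined with the smoothing inequality (Petrov, 1975, Chapter V, Theorem 1), this gives, for any random variable $Y$ and any $y>0$,
$$d_K(Y,\mathcal G)\le C\int_{-y}^y\frac{|\mathbf Ee^{\mathrm itY}-\mathbf Ee^{\mathrm it\mathcal G}|}{|t|}\,dt+\frac C{\sqrt y}.$$
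The constants here are absolute.

**(F2)** If $y_1,\dots,y_n\in\mathbb R^k$ are independent, $\mathbf Ey_iy_i^T=I$ and $|y_i|^2\le b$, then $\sum_iy_iy_i^T\succeq(n/2)I$ with probability at least $1-ke^{-n/(8b)}$ (Tropp, 2012).

**(F3)** For a standard Gaussian vector $\zeta$ and an absolute $c>0$,
$$\mathbf P(|\zeta^TM\zeta-\operatorname{tr}M|>t)\le2\exp\big(-c\min\{t^2/|M|^2,\ t/\|M\|\}\big)$$
(Rudelson and Vershynin, 2013).

**(F4)** Consider polynomials of bounded degree in Gaussian variables, or in independent Bernoulli variables with parameters in $[1/\lambda,1-1/\lambda]$. Their $L^s$ norms, $1\le s<\infty$, are equivalent, with constants independent of the number of variables (O'Donnell, 2014, Chapters 9–11).

We also need the following version of the replacement argument.

**Lemma 4.** *Let $\xi_i$ be independent centered vectors with kurtosis at most $\kappa$, and let $\zeta_i$ be independent centered Gaussian vectors with the same covariances. Let $f(\xi)=\sum_{i\ne j}\xi_i^TM_{ij}\xi_j$ with $M_{ji}=M_{ij}^T$, and put $\iota_i=\sum_{j\ne i}\mathbf E(\xi_i^TM_{ij}\xi_j)^2$. Then*
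$$|\mathbf Ee^{\mathrm itf(\xi)}-\mathbf Ee^{\mathrm itf(\zeta)}|\le3\kappa|t|^3\sum_i\iota_i^{3/2}.$$

*Proof.* Replace the vectors one at a time. At step $i$, the form equals $f_0+2x^Ty$, where $x$ is $\xi_i$ or $\zeta_i$ and $(f_0,y)$ is independent of both. The vector $y$ is centered and has kurtosis at most $\kappa$. Hence $\mathbf E(x^Ty)^2=\iota_i$ and
$$\mathbf E(x^Ty)^4\le\kappa\,\mathbf E|\mathbf{Cov}(\xi_i)^{1/2}y|^4\le\kappa^2\iota_i^2,$$
so that $\mathbf E|x^Ty|^3\le\kappa\iota_i^{3/2}$. Expand the exponential to second order in $2x^Ty$. The polynomial terms have the same expectation for both choices of $x$, and each remainder is at most $\frac86\kappa|t|^3\iota_i^{3/2}$. ∎

### A.2 Proof of Lemma 1

Let $J$ map a vector $(x_{uv})$ to the matrix with $u$th column $\sum_vx_{uv}a^{(u,v)}$, and write $S_*M=MS$. The range of $J$ is $\mathcal V$. Also $T=J^T\mathbf Z/(n-1)$ and $n\hat\Omega=J^T\hat\Sigma_*J$. Therefore, with $S=(1-1/n)^2\hat\Sigma$,
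$$A_n''=\langle\mathbf Z,J(J^TS_*J)^+J^T\mathbf Z\rangle.$$
For any positive definite $S$, the formula for the projection onto the range of $S_*^{1/2}J$ gives
$$J(J^TS_*J)^+J^T=S_*^{-1/2}\Pi_SS_*^{-1/2}.$$
This operator vanishes on $\mathcal V^\perp$ and maps $MS$ to $M$ for each $M\in\mathcal V$. It is therefore $H_S$. ∎

Each $V_u$ is orthogonal to the constant vector, and $\mathcal V$ is invariant under rescaling of columns. Thus $A_n^\circ$ is invariant under shifts and rescalings of the variables, and so is $A_n''$ on the invariant event $\{\hat\Sigma\succ0\}$. We use the value of $A_n''$ only on that event. The constant $K$ is invariant as well. In Subsections A.3–A.7 we may therefore assume $\mathbf EZ=0$ and $\sigma_{uu}=1$.

### A.3 Proof of Lemma 2

Condition on the indicators. Put $H=H_\Sigma$, $S=(1-1/n)^2\hat\Sigma$ and $w_{kur}=R_k^{(u)}R_k^{(r)}/n_{ur}$, so that $\sum_kw_{kur}^2\le1/N$. Define
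$$(\Delta_k)_{ur}=w_{kur}\big(Z_k^{(u)}Z_k^{(r)}-\sigma_{ur}\big),\qquad\Delta=\sum_k\Delta_k,\qquad D=S-\Sigma,\qquad F=D-\Delta.$$
With $e_i$ the standard basis of $\mathbb R^n$, define also
$$B_i=H(e_iZ_i^T),\qquad B=\sum_iB_i=H\mathbf Z,\qquad G=B^TB.$$
The pairs $(B_i,\Delta_i)$ are independent and centered. If $\|D\|\le1/(2\lambda)$, then $0\preceq H_S\preceq2\lambda I$. The resolvent identity $H_S=H-HD_*H+HD_*H_SD_*H$ then gives
$$A_n''=A_n^\circ-\langle D,G\rangle+\langle BD,H_S(BD)\rangle.\tag{3}$$

**Step 1: moment bounds.** This step needs only $N\ge2$, and not $\delta\le1$. Let $\bar Z_{ur}=\sum_kw_{kur}Z_k^{(u)}$. Then $\mathbf E\bar Z_{ur}^4\le\kappa/N^2$ and
$$\hat\sigma_{ur}=\frac{n_{ur}}{n_{ur}-1}\big(\sigma_{ur}+\Delta_{ur}-\bar Z_{ur}\bar Z_{ru}\big).$$
Summing entrywise bounds, we obtain
$$\mathbf E|F|^2\le Cd^2/N^2,\qquad \mathbf E|\Delta|^2=\sum_k\mathbf E|\Delta_k|^2\le Cd^2/N.\tag{4}$$

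For deterministic matrices $M$ of the appropriate sizes,
$$\sum_k\mathbf E\langle\Delta_k,M\rangle^2\le\frac{\kappa\Lambda d}N|M|^2,\qquad\sum_k\mathbf E|M\Delta_k|^2\le\frac{\kappa\Lambda d}N|M|^2.\tag{5}$$
For the first bound, diagonalizing the symmetric part of a matrix $M'$ and using the Minkowski and Cauchy–Schwarz inequalities gives
$$\mathbf E(Z^TM'Z)^2\le\kappa|\Sigma|^2|M'|^2\le\kappa\Lambda d|M'|^2.$$
Apply this with $M'=(w_{kur}M_{ur})$ and sum over $k$. For the second bound, $(M\Delta_k)_{jr}$ is the centered version of $Z_k^{(r)}\sum_uM_{ju}w_{kur}Z_k^{(u)}$. Its second moment is at most $\kappa\Lambda\sum_uM_{ju}^2w_{kur}^2$, and we sum over $j,r,k$.

By Lemma 1, the covariance operator of $B$ is $H\Sigma_*H=H\preceq\lambda\mathcal P$. Since $\mathbf E|\mathcal P(e_iZ_i^T)|^2=L_i$,
$$\mathbf E|B|^2\le\lambda m,\qquad\mathbf E|B_i|^2\le\lambda^2L_i,\qquad\sum_i\mathbf E|B_i|^4\le Cm\eta.\tag{6}$$

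Write $\tilde G=\sum_iB_i^TB_i-\mathbf EG$. We claim that
$$|\mathbf EG|^2\le Cmd,\qquad\sum_{i\ne j}\mathbf E|B_i^TB_j|^2\le Cmd,\qquad\mathbf E|\tilde G|^2\le Cm\eta.\tag{7}$$
For a unit vector $x$,
$$\mathbf E|Bx|^2\le\lambda\sum_j|\mathcal P(e_jx^T)|^2=\lambda\sum_ux_u^2\dim V_u\le\lambda d.$$
So $\|\mathbf EG\|\le\lambda d$, while $\operatorname{tr}\mathbf EG\le\lambda m$. This proves the first bound. Next, $\mathbf{Cov}(B)\preceq\lambda I$ gives $\mathbf E|B^TM|^2\le\lambda d|M|^2$. Taking for $M$ an independent copy of $B$ proves the second bound. The third follows from (6). In particular, $\mathbf E|G|^2\le Cm(d+\eta)$.

**Step 2: the linear term.** We split $\langle\Delta,G\rangle=\sum_{i,j,k}\langle\Delta_k,B_i^TB_j\rangle$ into three parts.

The terms with $i=j$ sum to $\langle\Delta,\mathbf EG\rangle+\langle\Delta,\tilde G\rangle$. By (4), (5) and (7), the $L^1$ norm of this sum is at most
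$$C(\Lambda d^2m/N)^{1/2}+C(d^2m\eta/N)^{1/2}\le C\sqrt{m\delta}.$$

Among the terms with distinct $i,j,k$, those with different index sets are uncorrelated. By (5) and (7), their sum has second moment at most $C(\Lambda d/N)\,md\le Cm\delta$.

The remaining terms sum to $2\sum_i\langle B_i\Delta_i,B-B_i\rangle$. The matrix $B-B_i$ is centered and independent of $Z_i$, with covariance at most $\lambda I$. Conditioning on $Z_i$ in the $i$th term bounds the $L^1$ norm of the sum by
$$2\sqrt\lambda\sum_i\mathbf E(|B_i||\Delta_i|)\le C(md^2/N)^{1/2}.$$

Finally, $\mathbf E|\langle F,G\rangle|\le C(d/N)\sqrt{md}\le C\sqrt m\,\delta$. Altogether,
$$\mathbf E|\langle D,G\rangle|\le C\sqrt{m\delta}.\tag{8}$$

**Step 3: the quadratic term.** Decompose
$$B\Delta=\sum_{i\ne k}B_i\Delta_k+\sum_i\big(B_i\Delta_i-\mathbf E(B_i\Delta_i)\big)+\sum_i\mathbf E(B_i\Delta_i)=:M_1+M_2+M_3.$$
Orthogonality, (5) and (6) give $\mathbf E|M_1|^2\le C\Lambda dm/N$. By symmetrization and the bound $\max_i|B_i|\le(\sum_i|B_i|^4)^{1/4}$,
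$$\begin{aligned}\mathbf E|M_2|&\le2\,\mathbf E\Big(\sum_i|B_i|^2|\Delta_i|^2\Big)^{1/2}\\&\le2\Big(\sum_i\mathbf E|B_i|^4\Big)^{1/4}\Big(\sum_i\mathbf E|\Delta_i|^2\Big)^{1/2}\le Cm^{1/4}\sqrt\delta.\end{aligned}$$

For $M_3$, put $Y_{iju}=(B_i)_{ju}Z_i^{(u)}$. Then $(M_3)_{jr}=\sum_{i,u}w_{iur}\mathbf E(Y_{iju}Z_i^{(r)})$. We have $\sum_{i,u}w_{iur}^2\le d/N$ and
$$\sum_r\big(\mathbf E(Y_{iju}Z_i^{(r)})\big)^2\le\Lambda\,\mathbf EY_{iju}^2\le\kappa\Lambda\,\mathbf E\big[(B_i)_{ju}^2\big].$$
The Cauchy–Schwarz inequality and (6) yield $|M_3|^2\le C\Lambda dm/N$.

Since $\sqrt m\le d$, we have $\Lambda dm/N\le\sqrt m\,\delta$ and $\mathbf E|BF|\le C\sqrt m\,d/N\le Cm^{1/4}\delta$. Thus
$$\mathbf E|BD|\le Cm^{1/4}\sqrt\delta.\tag{9}$$

By (4), $\mathbf P(\|D\|>1/(2\lambda))\le C\delta$. Applying Markov's inequality to (8) and (9) in (3) bounds the probability in the lemma by $C(\delta+\sqrt\delta/t+\sqrt{\delta/t})\le C\sqrt\delta/t$. ∎

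### A.4 Proof of Theorem 1

We may assume $\delta\le1$. Let $\xi_i=\Sigma^{-1/2}Z_i$. By Lemma 1, $A_n^\circ=\sum_{i,j}\xi_i^T\Pi_{ij}\xi_j$, where the $\Pi_{ij}$ are the $d\times d$ blocks of $\Pi_\Sigma$. Put $\ell_i=\operatorname{tr}\Pi_{ii}$. Since $\Pi_\Sigma$ is a projection of rank $m$,
$$\sum_j|\Pi_{ij}|^2=\ell_i=\mathbf E\langle e_iZ_i^T,H(e_iZ_i^T)\rangle\le\lambda L_i,\qquad\sum_i\ell_i=m.$$

The diagonal part of $A_n^\circ$ has mean $m$ and variance at most $\kappa\sum_i\ell_i^2\le Cm\eta$. The same holds with Gaussian vectors in place of the $\xi_i$. For the off-diagonal part divided by $\sqrt{2m}$, Lemma 4 applies with
$$\sum_i\iota_i^{3/2}\le m^{-3/2}\Big(\sum_i\ell_i\Big)^{1/2}\Big(\sum_i\ell_i^2\Big)^{1/2}\le\lambda\sqrt\eta.$$
The characteristic functions of $(A_n^\circ-m)/\sqrt{2m}$ and $(\chi_m^2-m)/\sqrt{2m}$ therefore differ by at most $C\sqrt\delta(|t|+|t|^3)$. Fact (F1) with $y=\delta^{-1/7}$ gives $d_K(A_n^\circ,\chi_m^2)\le C\delta^{1/14}$.

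By Lemma 2 and (F1), passing to $A_n''$ adds at most $C(\sqrt\delta/t+\sqrt t)$. Take $t=\delta^{1/3}$. ∎

### A.5 Proof of Corollary 1

For a vector $x=(x_{uv})$, let $x_u\in\mathbb R^d$ be its $u$th block, padded with zeros. Put
$$b_u(R)=R^{(u)}\langle x_u,R-\nu_u\rangle.\tag{10}$$
Then $x^T\Omega x=\mathbf E(b^T\Sigma b)$ and $\mathbf Eb_u^2=\pi_ux_u^T\Psi_ux_u$. Thus $\Omega x=0$ exactly when $\Psi_ux_u=0$ for all $u$. The rows and columns of $\Psi_u$ at the padded coordinates vanish, so the rank formula follows.

Fix $u$, and set
$$y_i=\pi_u^{-1/2}R_i^{(u)}\big(1,\ (\Psi_u^+)^{1/2}(R_i-\nu_u)\big)\in\mathbb R\oplus\operatorname{range}\Psi_u.$$
On this space $\mathbf Ey_iy_i^T=I$, and $|y_i|^2\le2\lambda^2d$ by (C2). The matrix with rows $y_i^T$ has column space $V_u\oplus\operatorname{span}\{(R_i^{(u)})_{i\le n}\}$. On the event in (F2), therefore,
$$\dim V_u=\operatorname{rank}\Psi_u,\qquad (P_u)_{ii}\le2|y_i|^2/n.$$

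Take a union bound over $u$, and apply Hoeffding's inequality to the $n_{ur}$. Outside an event of probability at most $Cd^2e^{-n/(Cd)}$,
$$m=m_0,\qquad\eta\le\max_iL_i\le Cd^2/n,\qquad N\ge n/(2\lambda).\tag{11}$$
We may assume $n\ge\max\{d^2,4\lambda\}$. The exceptional probability is then at most $Cd^2/n$, and Theorem 1 gives the bound. The last assertion of the corollary follows from the central limit theorem for $\chi^2_{m_0}$. ∎

### A.6 Proof of Theorem 2

We have $\kappa=3$, and $\Sigma$ has eigenvalues $1\pm\rho$. Also $\pi_{ur}\ge1/4$, and every possible pattern has probability at least $1/(2d)$. So (C1) and (C2) hold. Given $R^{(u)}=1$, the complete pattern is possible, as is each pattern missing a single incomplete variable $v\ne u$. Hence $m_0=q(2q-1)$, and $\Omega$ is invertible.

Let $n_{uru'r'}$ count the cases in which all four indicated variables are observed. With probability tending to one, (11) holds, all $q+2$ patterns occur, and $n_{uru'r'}/n=1/2+o(1)$ uniformly over quadruples containing an incomplete variable. The last assertion follows from Hoeffding's inequality. It suffices to argue conditionally on an arbitrary sequence of indicators with these properties.

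We keep the notation of Subsection A.3. For random variables, $O(\cdot)$ means a bound in every fixed $L^s$, with constants that may depend on $s,\rho,\gamma$. Here $n\asymp m\asymp d^2$. Step 1 of Subsection A.3 and (F4) give
$$|B|=O(d),\qquad|G|=O(d^{3/2}),\qquad|B_i|,\ |\Delta|=O(1),\qquad|\Delta_i|,\ |F|=O(1/d).$$

**Step 1: expansion.** For a unit vector $x$, $x^T\Delta x$ is a centered Gaussian quadratic form. Its matrix is block diagonal, with blocks $\Sigma^{1/2}(w_{kur}x_ux_r)_{u,r}\Sigma^{1/2}$. It has squared Frobenius norm at most $4/N$ and operator norm at most $2/N$. Applying (F3) on a $1/4$-net of the sphere with at most $9^d$ points gives
$$\mathbf P(\|\Delta\|>2t)\le2\cdot9^de^{-cn\min(t,t^2)}.$$
Hence $\|\Delta\|=O(d^{-1/2})$ and $|B\Delta|=O(d^{1/2})$.

Also $\langle F,G\rangle=O(d^{1/2})$ and $|BF|=O(1)$. On the event where (3) holds, $\|H_S-H\|\le2\lambda^2\|D\|$. Consequently,
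$$A_n''=A_n^\circ-f_1+f_2+o_P(d),\qquad f_1=\langle\Delta,G\rangle,\quad f_2=\langle B\Delta,H(B\Delta)\rangle.\tag{12}$$

**Step 2: concentration.** Let $\tilde{\mathbf Z}$ be the data matrix with zeros in the missing entries. The matrix $\tilde{\mathbf Z}^T\tilde{\mathbf Z}$ has entries $n_{ur}(\sigma_{ur}+\Delta_{ur})$, and $\Sigma$ has two nonzero entries in each row. So $\|\tilde{\mathbf Z}\|^2\le2n+n|\Delta|$.

Let a dot denote differentiation with respect to $\mathbf Z$ in a direction of unit Frobenius norm. Uniformly over directions, $|\dot B|\le\lambda$ and $|\dot\Delta|\le2\|\tilde{\mathbf Z}\|/N=O(1/d)$. Therefore
$$|\dot f_1|\le2|B\Delta||\dot B|+|G||\dot\Delta|=O(d^{1/2}),$$
$$|\dot f_2|\le2\lambda|B\Delta|\big(|\dot B|\|\Delta\|+|B||\dot\Delta|\big)=O(d^{1/2}).$$
The Gaussian Poincaré inequality, $\mathbf{Var}f\le\Lambda\mathbf E|\nabla f|^2$, shows that both variances are $O(d)$. We may thus replace $f_1$ and $f_2$ in (12) by their means.

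**Step 3: reduction to pattern means.** By independence and centering, $\mathbf Ef_1=\sum_i\mathbf E\langle\Delta_i,B_i^TB_i\rangle$. Moreover, $\mathbf E\langle B_i\Delta_k,H(B_j\Delta_l)\rangle$ vanishes unless $i=j$, by the symmetry $Z_i\mapsto-Z_i$. When $i=j$, it vanishes unless $k=l$, by centering.

Let $B'$ be a copy of $B$ independent of $\mathbf Z$. Replacing $B$ by $B'$ in $\mathbf Ef_2$ changes only the $n$ terms with all indices equal, each by $O(d^{-2})$. Hence
$$\mathbf E(f_2-f_1)=\mathbf E\langle B'\Delta,H(B'\Delta)\rangle-\sum_i\mathbf E\langle\Delta_i,B_i^TB_i\rangle+O(1).\tag{13}$$

Let $\mathcal V^0\supset\mathcal V$ consist of all matrices that vanish at the missing entries and have equal rows within each pattern. Its dimension is $q+2q+q(2q-1)=m+3q$. Define $H^0,B^0,B_i^0$ using $\mathcal V^0$ in place of $\mathcal V$. The projection formula of Lemma 1 holds for any subspace. It shows that $H^0-H$ is positive semidefinite, has trace at most $3\lambda q$, and is the covariance operator of $B^0-B$.

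We make three replacements in (13).

- Replacing the displayed $H$ by $H^0$ changes the first term by at most $\lambda\operatorname{tr}(H^0-H)\,\mathbf E\|\Delta\|^2=O(1)$, since $\mathbf{Cov}(B'\Delta\mid\Delta)\preceq\lambda\|\Delta\|^2I$.
- Replacing $B'$ by the corresponding copy of $B^0$ then changes it by at most $\lambda\,\mathbf E\|\Delta\|^2\,\mathbf E(|B^0-B||B^0+B|)=O(d^{1/2})$.
- Replacing each $B_i$ by $B_i^0$ changes the second term by at most
$$\sum_i\mathbf E\big(|\Delta_i||B_i^0-B_i||B_i^0+B_i|\big)\le O(1/d)\big(\mathbf E|B^0-B|^2\,\mathbf E|B^0+B|^2\big)^{1/2}=O(d^{1/2}),$$
by Hölder's inequality, (F4) and the Cauchy–Schwarz inequality.

Identify a pattern $g$ with its set of observed variables, and let $N_g$ be its number of cases. Let $\Theta_g$ be the inverse of the corresponding submatrix of $\Sigma$, padded with zeros. The operator $H^0$ averages the rows within each pattern and multiplies the average by $\Theta_g$. Thus the common row of $B^0$ in pattern $g$ has law $\mathcal N(0,\Theta_g/N_g)$. For a case $i$ in that pattern,
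$$(B_i^0)^TB_i^0=\Theta_gZ_iZ_i^T\Theta_g/N_g.$$

For $u,r\in g$, we have $\mathbf{Cov}(Z^{(u)},(\Theta_gZ)_r)=\mathbf 1\{u=r\}$. The Gaussian fourth-moment formula now gives
$$\mathbf E(f_2-f_1)=\sum_g\beta_g+o(d),\qquad\beta_g=\mathbf E\operatorname{tr}[(\Theta_g\Delta)^2]-\sum_{u,r\in g}\frac{1+\mathbf 1\{u=r\}}{n_{ur}}.\tag{14}$$

**Step 4: the bias.** The same formula gives
$$\mathbf E\operatorname{tr}[(\Theta_g\Delta)^2]=\sum_{u,r,u',r'}(\Theta_g)_{uu'}(\Theta_g)_{rr'}\frac{n_{uru'r'}}{n_{ur}n_{u'r'}}\big(\sigma_{uu'}\sigma_{rr'}+\sigma_{ur'}\sigma_{ru'}\big).$$
Both $\Sigma$ and $\Theta_g$ are block diagonal over the $q$ pairs of variables. The first product of covariances contributes $O(q^2)$ nonzero terms. The second contributes only $O(q)$, because all four indices must lie in one pair. Each term is $O(1/n)$.

Let $c_u=\mathbf 1\{u\le p\}$. Uniformly in the indices,
$$\frac{n\,n_{uru'r'}}{n_{ur}n_{u'r'}}=2-c_uc_r-c_{u'}c_{r'}+c_uc_rc_{u'}c_{r'}+o(1),\qquad\frac n{n_{ur}}=2-c_uc_r+o(1).$$
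Put $t_g=\sum_{u\le p}(\Theta_g)_{uu}$. Summing $(\Theta_g)_{uu'}\sigma_{uu'}$ over $u,u'$ with weights $1$, $c_u$ and $c_uc_{u'}$ gives $|g|$, $q$ and $t_g$, respectively. Hence, uniformly in $g$,
$$n\beta_g=(2|g|^2-2q^2+t_g^2)-(2|g|^2-q^2)+o(q^2)=t_g^2-q^2+o(q^2).$$

When all incomplete variables are missing, $t_g=q$. For the other $q+1$ patterns, $t_g=q/(1-\rho^2)+O(1)$. Since $\sqrt{2m}\sim2q$ and $q^2/n\to\gamma/4$, equation (14) yields $\mathbf E(f_2-f_1)/\sqrt{2m}\to\beta$. Finally, $A_n^\circ\sim\chi_m^2$, so (12) and Slutsky's theorem complete the proof. ∎

### A.7 Proof of Lemma 3

With $b$ as in (10), we have $\langle x,W_{12}\rangle=\langle y,Z_1-Z_2\rangle$, where
$$y_u=R_1^{(u)}R_2^{(u)}\langle x_u,R_1-R_2\rangle=R_2^{(u)}b_u(R_1)-R_1^{(u)}b_u(R_2).$$
By MCAR and (C1),
$$\mathbf E\langle x,W_{12}\rangle^4\le4\kappa\,\mathbf E(y^T\Sigma y)^2,\qquad x^T\Gamma x=\mathbf E\sum_{u,r}\sigma_{ur}\pi_u\pi_rb_ub_r\ge\lambda^{-3}\mathbf E|b|^2.\tag{15}$$

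(a) The conditional kurtosis bound gives
$$\mathbf Ey_u^4\le4\kappa\pi_u^2(x_u^T\Psi_ux_u)^2=4\kappa(\mathbf Eb_u^2)^2.$$
By Minkowski's inequality, $\mathbf E(y^T\Sigma y)^2\le4\kappa\Lambda^2(\mathbf E|b|^2)^2$. Now apply (15).

(b) Each coordinate of $\Sigma^{1/2}y$ is a polynomial of degree at most three in independent Bernoulli variables. By (F4) and Minkowski's inequality, $\mathbf E(y^T\Sigma y)^2\le C(\mathbf E\,y^T\Sigma y)^2$. Since $\pi_{ur}=\pi_u\pi_r$ for $u\ne r$,
$$\mathbf E\,y^T\Sigma y\le4\,\mathbf E\sum_{u,r}\sigma_{ur}\pi_{ur}b_ub_r\le4\big(x^T\Gamma x+\mathbf E|b|^2\big).$$
Again (15) gives the claim. ∎

### A.8 Proof of Theorem 3

All constants in this proof are absolute. Rescale $Q$ so that $\operatorname{tr}[(Q\Gamma)^2]=1$, and assume without loss of generality that $\epsilon:=K/\sqrt n\le1$. By (2) and Jensen's inequality, $\psi_i$ has kurtosis at most $K$, and $\mathbf{Cov}(W_{12})\preceq\sqrt K\,\Gamma$. In particular, $\mathbf E(W_{13}^TQW_{24})^2\le K$.

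**Step 1: leading terms.** Let $\bar U_n=n^{-1}\sum_{i\ne j}\psi_i^TQ\psi_j$, and define $\bar U_n^*$ in the same way with $\varepsilon_i\psi_i$ in place of $\psi_i$. Write $W_{ij}=\psi_i+\psi_j+\omega_{ij}$. The kernel $\omega$ is completely degenerate, and its covariance is at most $\sqrt K\,\Gamma$. Denoting averages over distinct indices by $\operatorname{avg}$,
$$U_n-\bar U_n=(n-1)\Big(\operatorname{avg}\psi_i^TQ\omega_{jl}+\tfrac14\operatorname{avg}\omega_{ik}^TQ\omega_{jl}\Big).$$
These averages are completely degenerate *U*-statistics of orders three and four. Their second moments are at most $CK/n^3$ and $CK/n^4$.

Given cases 1 and 2, $\hat h_{12}$ is a *U*-statistic of order two with mean $\psi_1^TQ\psi_2$. So $\mathbf E(\hat h_{12}-\psi_1^TQ\psi_2)^2\le2K/(n-2)$. Using the orthogonality of the products $\varepsilon_i\varepsilon_j$, $i<j$, we conclude that
$$\mathbf E(U_n-\bar U_n)^2+\mathbf E(U_n^*-\bar U_n^*)^2\le CK/n.\tag{16}$$

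**Step 2: the null law.** Lemma 4 applies to $\bar U_n$ with $\iota_i\le1/n$. For independent $\zeta_i\sim\mathcal N(0,\Gamma)$ and $\bar\zeta=n^{-1/2}\sum_i\zeta_i$,
$$\frac1n\sum_{i\ne j}\zeta_i^TQ\zeta_j=\big(\bar\zeta^TQ\bar\zeta-\operatorname{tr}Q\Gamma\big)-\frac1n\sum_i\big(\zeta_i^TQ\zeta_i-\operatorname{tr}Q\Gamma\big).$$
The first term has the law of $\mathcal G_Q$, and the second has second moment $2/n$. If $\phi$ is the characteristic function of $\mathcal G_Q$, it follows that
$$|\mathbf Ee^{\mathrm itU_n}-\phi(t)|\le C\epsilon(|t|+|t|^3).\tag{17}$$
Fact (F1) with $y=\epsilon^{-2/7}$ proves the first assertion.

**Step 3: the bootstrap law.** We use the two-copy argument of Hoeffding (1952). Let $U_n^{**}$ be computed from the same data with new signs $\varepsilon_i'$. The vectors $(\varepsilon_i\psi_i,\varepsilon_i'\psi_i)$ have covariance $\Gamma\oplus\Gamma$ and kurtosis at most $2K$, and their Gaussian counterparts have independent halves. The argument of Step 2 therefore proves (17) for $U_n^*$. It also proves (17) for $U_n^*-U_n^{**}$, with $|\phi|^2$ in place of $\phi$.

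Let $\phi^*$ be the characteristic function of $U_n^*$ given the data. Since $\mathbf E|\phi^*(t)|^2=\mathbf Ee^{\mathrm it(U_n^*-U_n^{**})}$, expanding the square gives
$$\mathbf E|\phi^*(t)-\phi(t)|^2\le C\epsilon(|t|+|t|^3).$$
Apply (F1) conditionally, with $y=\epsilon^{-2/9}$. The integral has $L^2$ norm at most $C\sqrt\epsilon\,y^{3/2}$. It therefore exceeds $y^{-1/2}=\epsilon^{1/9}$ with probability at most $C\epsilon y^4=C\epsilon^{1/9}$.

Let $F_Q$ be the distribution function of $\mathcal G_Q$, which is continuous. We have shown that
$$\mathbf P\big(|\hat p_n-(1-F_Q(U_n))|>C\epsilon^{1/9}\big)\le C\epsilon^{1/9}.\tag{18}$$
By the first assertion, $1-F_Q(U_n)$ is within Kolmogorov distance $C\epsilon^{1/7}$ of the uniform law. Together with (18), this proves the second assertion. ∎

### A.9 Proof of Theorem 4

(a) With $W^\circ=W-\theta$,
$$\frac{4U_n}{n-1}=s+2\operatorname{avg}\theta^TQW_{ij}^\circ+\operatorname{avg}\,(W_{ik}^\circ)^TQW_{jl}^\circ.$$
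Both averages are centered. The first has variance at most $Cs\tau/n$, because $\theta^TQ\,\mathbf{Cov}(W_{12})Q\theta\le s\tau$. The kernel of the second has second moment $\tau^2$ and vanishing first-order projections, so its average has variance at most $C\tau^2/n^2$.

We may assume $\tau\le ns$. By Chebyshev's inequality, $U_n\ge ns/16$ outside an event of probability $C\tau/(ns)$. When this inequality holds,
$$\hat p_n\le256\,\mathbf E\big[(U_n^*)^2\mid\text{data}\big]/(ns)^2.$$
Finally,
$$\mathbf E(U_n^*)^2\le2\,\mathbf E\hat h_{12}^2\le2\,\mathbf E(W_{13}^TQW_{24})^2\le2(\tau+s)^2,$$
and Markov's inequality gives the bound.

(b) Here $K<\infty$ and $m_0=q(d-1)$ is fixed. Put $\bar\psi=n^{-1/2}\sum_{i\le n}\psi_i$. The identity $\sum_{i<j}W_{ij}^{(u,v)}=n_u(n-1)T^{(u,v)}$ and the Hoeffding decomposition give $\sqrt n\,\pi_uT^{(u,v)}=\bar\psi^{(u,v)}+o_P(1)$. Since $\hat\Omega\overset P\to\Omega$,
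$$A_n''=\bar\psi^T\Gamma^{-1}\bar\psi+o_P(1).$$

Removing $o(n)$ cases changes $\bar\psi$ by $o_P(1)$. Apply (16) conditionally on the held-out cases, and use the law of large numbers for the diagonal terms. The new statistic then equals
$$\bar\psi^TQ\bar\psi-\operatorname{tr}Q\Gamma+o_P(1)=A_n''-m_0+o_P(1).$$
Also, $F_Q$ converges uniformly, in probability, to the distribution function of $\chi^2_{m_0}-m_0$. By (18), the two $p$-values differ by $o_P(1)$ under the null law. By contiguity, the same holds under the alternatives. ∎
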